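# Safe Pontryagin Differentiable Programming in Polylogarithmically Many Riccati Sweeps

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrier methods for constrained optimal control keep their iterates safe, and each Newton step is one Riccati sweep of cost $O(T)$, where $T$ is the horizon. The known high-accuracy bounds on the number of sweeps grow like $\sqrt T$, and like $T$ for the standard long-step method, although observed counts barely depend on $T$. We prove that the count is polylogarithmic in $T$ once every constraint is tightened by an independent random amount in $[0,\sigma]$. First, plain Newton path following computes the optimal trajectory of the tightened system and its parameter gradient to accuracy $\varepsilon$ in $O(\sigma^{-1/2}\log^{3/2}(T/\sigma\varepsilon))$ sweeps, with high probability and with every iterate safe. Second, its step length, of order $1/\sqrt{\log T}$, cannot be improved. Third, on linear-quadratic problems the standard long-step method is also polylogarithmic. The results hold for every stabilizable linear system with smooth strongly convex costs and smooth convex state-input constraints that can be met with a margin. The first also holds for nonlinear systems along a regular barrier path. We assume neither linear independence of the active constraints nor strict complementarity.

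## 1 Introduction

Safe Pontryagin Differentiable Programming (Safe PDP), due to Jin, Mou and Pappas [1], learns a constrained control system by moving its constraints into the cost through logarithmic barriers. A forward pass solves the barrier problem, and a backward pass differentiates the solution. The appeal of the method is that it may be safe, accurate and linear in the horizon at once.

Three gaps separate that goal from the available theory. First, the $O(T)$ bound in [1] covers only the backward pass. For the forward pass, even on convex problems, the standard theory allows $\sqrt T$ Newton steps per halving of the barrier parameter. Second, the accuracy guarantee is asymptotic and does not say how small the barrier parameter must be at a given horizon. Third, it assumes linear independence of the active constraints (LICQ) and strict complementarity, which are hard to verify when state and input constraints interact.

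In practice, the number of interior-point iterations depends only weakly on the horizon [2, 3]. This paper proves such a statement and closes the three gaps. The system may be adversarial. The only randomness is a small tightening of the constraints, which cannot harm safety.

### 1.1 Related Work

**Iteration bounds.** With $O(T)$ inequalities, short-step methods need $O(\sqrt T\log(1/\gamma))$ steps to reach barrier parameter $\gamma$ [4, 5]. The bound for the long-step method is $O(T\log(1/\gamma))$ [5, 6, 7]. For linear programs, polynomial growth in the dimension does occur in the worst case [8]. Dong, Lee and Ye [9] solve programs of small treewidth in nearly linear time. They keep the square-root number of steps and make the steps cheap with data structures.

**Smoothed analysis.** For linear programs with dense Gaussian perturbations, [10, 11] control the logarithmic factor but retain the square root. Spielman and Teng conjecture in [11] that the smoothed iteration count is smaller. We prove an exponential improvement for optimal control, under perturbations that preserve sparsity. We do not address their conjecture for general linear programs.

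**Sensitivity analysis.** Exponential decay of sensitivity is known under uniform LICQ and second-order conditions [12, 13], and it can fail for constrained systems [14]. Perturbing the constraints gives LICQ almost surely [15, 16], but those results supply no horizon-uniform constant. The smoothness of barrier MPC is studied in [17].

**Localization.** Our proof borrows from the theory of random operators. Lemma B.1 plays the role of the Wegner and Minami estimates [18, 19] and uses Alexandrov's idea of measuring the image of a gradient map. Lemma B.2 is in the spirit of the Thouless formula [20] and uses the Combes–Thomas method [21] and subharmonicity [22]. A related phenomenon is the hyperbolicity of minimizers of randomly forced Lagrangians [23]. Unlike a random Schrödinger matrix, our Newton matrix depends on all the random variables through the optimizer, so it has no independent entries.

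### 1.2 Paper Contributions

(I) Theorem 1 shows that the Newton system behaves as if the horizon were about $\sigma^{-1}\log T$, simultaneously for all model parameters. (II) Theorem 2 turns this into a safe computation of the trajectory and its gradient in polylogarithmically many sweeps. (III) Theorem 3 shows that the step length is sharp in $T$. (IV) Theorem 4 gives a polylogarithmic bound for the long-step method, which needs no knowledge of $\sigma$.

## 2 Problem Formulation

Write $z_t=(x_t,u_t)\in\mathbb R^{n+m}$ for $t<T$, $z_T=x_T$, and $\xi=(z_0,\dots,z_T)$, with $T\ge2$. The parameter $\theta$ lies in a compact convex subset $\Theta$ of the unit ball of $\mathbb R^r$. Consider

$$
\Sigma(\theta):\qquad
\begin{aligned}
\textit{control cost:}&\quad J=\textstyle\sum_{t=0}^T J_t(z_t,\theta),\\
\textit{dynamics:}&\quad x_{t+1}=f_t(z_t,\theta),\quad x_0=x_0(\theta),\\
\textit{constraints:}&\quad g_t(z_t,\theta)+\omega_t\le0 .
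\end{aligned}
$$

Each $g_t$ has at most $q$ components. The entries of $\omega$ are independent and uniform on $[0,\sigma]$, where $0<\sigma\le1$. They are drawn once.

Let $\mathsf e(\xi,\theta)$ stack the defects $x_0-x_0(\theta)$ and $x_{t+1}-f_t(z_t,\theta)$. With costates $\lambda$, multipliers $v>0$ and slacks $s>0$, put $y=(\xi,\lambda,v,s)$. The Pontryagin conditions for the log-barrier problem with parameter $\gamma$ are

$$
F(y;\gamma):=\big(\nabla_\xi(J+\lambda^\top\mathsf e+v^\top g),\ \ \mathsf e,\ \ g+\omega+s,\ \ s\circ v-\gamma\mathbf 1\big)=0. \tag{1}
$$

Let $H=\nabla_\xi^2(J+\lambda^\top\mathsf e+v^\top g)$, $E=\partial_\xi\mathsf e$, $A=\partial_\xi g$, $V=\operatorname{diag}v$ and $S=\operatorname{diag}s$. Eliminating $v$ and $s$ from a linear system with matrix $F_y$ leaves an LQR problem with Hessian $H+A^\top VS^{-1}A$. We call its solution a *sweep*.

**Assumption 1.** There is a solution $y(\gamma)=y(\theta,\omega,\gamma)$ of (1) with $s,v>0$, continuous in $\theta\in\Theta$, $\omega$ and $\gamma\in(0,1]$. Along it, for constants $\Lambda\ge1$ and $\mu>0$:

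- (i) the entries of $\lambda,v,s$ are bounded by $\Lambda$, and within distance one of each $(z_t,\theta)$ the data are $C^3$, with derivatives of orders one to three bounded by $\Lambda$;
- (ii) $EE^\top\succeq\mu I$;
- (iii) $H\succeq\mu I$ on $\ker E$.

Conditions (ii) and (iii) are the usual controllability and second-order conditions for the dynamics. Nothing is assumed about the active inequalities. Below, $c,C>0$ depend only on $n,m,q,\Lambda,\mu$ and may change from line to line.

Call $\Sigma(\theta)$ a *convex system* if the following hold uniformly in $t,T,\theta$.

- The dynamics are affine in $z_t$, and some bounded feedback gains make the closed-loop transition matrices decay exponentially.
- Each $J_t$ is strongly convex in $z_t$, and each component of $g_t$ is convex in $z_t$.
- The data are $C^3$ and, with their derivatives up to order three, are bounded on bounded sets. Also $\nabla_z^2J_t$ and $\nabla_zg_t$ are bounded on $\{g_t\le0\}$.
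- A trajectory $\xi^\circ$ with bounded entries is given, obeys the dynamics, and satisfies $g(\xi^\circ)\le-2\sigma_0$. We take $\sigma\le\sigma_0$.

For such systems, $c$ and $C$ may depend on these bounds.

**Lemma 1.** *A convex system satisfies Assumption 1 with constants independent of $T$ and $\sigma$.*

The proof is in Appendix A.

## 3 Challenges

Lowering $\gamma$ by a fraction $\alpha$ creates a relative residual of Euclidean norm about $\alpha\sqrt T$. The classical analysis takes $\alpha\approx1/\sqrt T$ because the Newton step might concentrate this whole residual on one slack. To do better, we must answer three questions.

1. Long runs of active constraints can transmit a perturbation without damping. What prevents this when uniform LICQ is unavailable?
2. During learning, $\theta$ depends on $\omega$. Can one draw serve all values of $\theta$?
3. A long-step method leaves the barrier path and chooses all the products $s_iv_i$ as a function of $\omega$. Can one draw serve all such choices?

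Theorem 1 answers the first two, and Theorem 4 answers the third.

## 4 The Effective Horizon of the Newton System

Every coordinate belongs to a stage, and $|i-j|$ denotes the distance between the stages of coordinates $i$ and $j$. Split the stages into consecutive blocks of length $\ell$, the last possibly shorter. Let $\|a\|_{[\ell]}$ be the largest Euclidean norm of a block of $a$. We use the same symbol for the induced matrix norm, and $\|\cdot\|$ for Euclidean and spectral norms. At $y(\gamma)$, define

$$
W=\operatorname{diag}(\sqrt\gamma I,\,I,\,V,\,S),\qquad R=\operatorname{diag}(\sqrt\gamma I,\,\gamma I,\,\gamma I,\,\gamma I),\qquad \mathcal J=R^{-1}F_yW .
$$

**Theorem 1.** *Let Assumption 1 hold, let $\gamma_*,\delta\in(0,\frac12]$, and put*

$$
\ell=\Big\lceil \frac C\sigma\Big((r+1)\log\frac T{\gamma_*}+\log\frac1\delta\Big)\Big\rceil. \tag{2}
$$

*With probability at least $1-\delta$,*

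$$
\|\mathcal J^{-1}\|_{[\ell]}\le C\qquad\text{for all }\theta\in\Theta\text{ and all }\gamma\in[\gamma_*,1].
$$

*For a single $\theta$, one may replace $r$ by $0$ in (2).*

The proof is in Appendix B. The vector $\mathbf 1$ has block norm $O(\sqrt\ell)$, so $\ell$ now takes the place of $T$ in the classical analysis.

The mechanism is a competition between two rates. Adding $\tau$ to the diagonal of the dual Newton matrix makes its inverse decay at rate $\sqrt\tau$. Removing $\tau$ again costs a determinant. Because the multipliers are bounded and depend monotonically on $\omega$, the expectation of this determinant grows only at rate $\tau/\sigma$. Decay wins when $\tau$ is a small multiple of $\sigma^2$.

## 5 Safe Computation of $\xi_\theta$ and $\partial\xi_\theta/\partial\theta$

The algorithm takes one full Newton step per value of the barrier parameter:

$$
\gamma_k=\max\{e^{-k\alpha},\gamma_*\},\qquad \alpha=\frac{c}{\sqrt\ell},\qquad y_{k+1}=y_k-F_y(y_k)^{-1}F(y_k;\gamma_{k+1}). \tag{3}
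$$

Call $y$ *centered at* $\gamma$ if $\|W^{-1}(y-y(\gamma))\|_{[\ell]}\le\rho$, where $\rho$ is a small constant fixed in Appendix C.

**Theorem 2.** *Let Assumption 1 hold and let $y_0$ be centered at $1$.*

*(a) On the event of Theorem 1, for every $\theta\in\Theta$, iteration (3) reaches $\gamma_*$ in $O(\sqrt\ell\log(1/\gamma_*))$ sweeps. Each $y_k$ with $k\ge1$ is centered at $\gamma_k$ and satisfies*

$$g(\xi_k)+\omega\le-\gamma_k/(2\Lambda).$$

*Affine dynamics hold exactly at $\xi_k$. In general, $\xi_k$ is entrywise within $C\gamma_k$ of a strictly safe trajectory that obeys the dynamics.*

*(b) For a convex system, a suitable $y_0$ is obtained from $\xi^\circ$ in $O(\sqrt\ell)$ sweeps, all with safe iterates.*

*(c) Fix $\theta$ and $\varepsilon\in(0,1)$. With probability at least $1-\delta$, the path converges as $\gamma\to0$ to a strict local minimizer $\xi_\theta$ of $\Sigma(\theta)$ that is differentiable in $\theta$. Both $\xi_\theta$ and $\partial\xi_\theta/\partial\theta$ are then computed to accuracy $\varepsilon$, through safe iterates, in*

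$$
O\Big(\sigma^{-1/2}\log^{3/2}\frac{T}{\sigma\delta\varepsilon}\Big)\quad\text{sweeps.}
$$

The proof is in Appendix C. We make two comments. First, (c) quantifies the accuracy guarantee of [1]: the choice $\gamma_*=c\,\varepsilon(\sigma\delta/T)^7$ suffices, and LICQ and strict complementarity become conclusions. Second, for a convex system $\xi_\theta$ is the global minimizer. By Lagrangian duality, the tightening raises the optimal cost by at most $v^\top\omega$, which is $O(\sigma)$ per stage.

For fixed $\sigma$ and $r$, and for $\gamma_*$ and $\delta$ polynomially small in $T$, the step in (3) has order $1/\sqrt{\log T}$. This order is exact.

**Theorem 3.** *Fix $\sigma\in(0,\frac14]$. For all large $T$ there is a scalar linear-quadratic convex system, with absolute constants, that has the following property. For each $\gamma\in[T^{-1/10},(\log T)^{-3}]$, with probability at least $1-\exp(-T^{1/3})$, the Newton step from $y(\gamma)$ with target $(1-\alpha)\gamma$ violates a constraint of $\Sigma$ whenever $C/\sqrt{\log T}\le\alpha\le1$.*

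The proof is in Appendix D.

## 6 The Long-Step Method

Consider a convex system with quadratic costs and affine constraints, and fix $\theta$. Let $\bar\gamma(y)$ be the average of the products $s_iv_i$. For a fixed $K\ge2$, let $\mathcal N$ consist of all $y$ with $s,v>0$ that satisfy the first three equations of (1) and

$$\bar\gamma(y)/K\le s_iv_i\le K\bar\gamma(y)\quad\text{for all }i.$$

The long-step method in this wide neighborhood [6, 7] computes the Newton direction $\Delta y$ for the target $\bar\gamma(y)/2$. It takes the largest $\alpha\le1$ such that, for all $\alpha'\le\alpha$,

$$y+\alpha'\Delta y\in\mathcal N\quad\text{and}\quad\bar\gamma(y+\alpha'\Delta y)\le(1-\alpha'/4)\,\bar\gamma(y).$$

**Theorem 4.** *Let $\gamma_*,\delta\in(0,\frac12]$. With probability at least $1-\delta$, from every $y\in\mathcal N$ with $\bar\gamma(y)\le2$, the method reaches $\bar\gamma\le\gamma_*$ in*

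$$
O\Big(\frac1\sigma\log\frac T{\delta\gamma_*}\,\log\frac1{\gamma_*}+\sigma^{-8}\log\frac2\sigma\Big)
$$

*sweeps. The constant also depends on $K$.*

The proof is in Appendix E. The method is safe for every $\omega$, and Theorem 2(b) supplies a starting point. The result does not follow from Theorem 1, because the dimension of $\mathcal N$ grows linearly with $T$, which rules out a union bound over a net.

## 7 Applications to Safety-Critical Tasks

**Problem I: Safe Motion Planning.** Convex systems include tracking problems with simultaneous amplitude, rate and thrust limits, which may be redundant. For fixed $\sigma$ and $\delta$, Theorem 2 gives total work $O(T\log^{3/2}(T/\varepsilon))$. An LQR problem can be solved in parallel time $O(\log T)$ [24], so the parallel time is polylogarithmic as well. The computation can be interrupted after any sweep and still returns a safe plan.

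**Problem II: Learning MPC from Demonstrations.** A learner visits parameters $\theta_1,\theta_2,\dots$ that depend on the data and on $\omega$. The event in Theorem 1 covers all of $\Theta$. For a convex system, every forward pass at barrier parameter $\gamma_*$ therefore takes $O(\sqrt\ell\log(1/\gamma_*))$ sweeps, however long the training runs.

## 8 Discussion

**What is solved.** The guarantees concern the tightened system, in exact arithmetic. They are not worst-case bounds for $\omega=0$, and they do not bound the number of outer learning steps.

**Limitations.** For nonlinear systems, Assumption 1 and the starting point are hypotheses; we have verified them only for convex systems. Linear costs and long-term constraints are not covered. We do not claim that the powers of $\sigma$ are optimal. Theorem 3 limits Newton steps from the barrier path and is not a lower bound for all algorithms.

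## 9 Conclusions

A small random tightening reduces the effective horizon of a barrier method from $T$ to order $\log T$. A constrained trajectory and its gradient can then be obtained safely from polylogarithmically many unconstrained LQR problems.

## A Preliminaries and Proof of Lemma 1

### A.1 The Newton System

Call a matrix *local* if its entries are bounded by $Ce^{-c|i-j|}$. Products of local matrices are local. Summing over stage diagonals shows that local matrices are bounded in $\|\cdot\|$, $\|\cdot\|_\infty$ and $\|\cdot\|_{[\ell]}$. We use one known fact ([25]; [13, Theorem 3.6]):

> If a matrix vanishes for $|i-j|>1$, and both it and its inverse have spectral norm at most $C$, then its inverse is local.

By Assumption 1, this applies to

$$
K_0=\begin{bmatrix}H&E^\top\\E&0\end{bmatrix},\qquad K_0^{-1}=\begin{bmatrix}Z&Y\\Y^\top&X\end{bmatrix}.
$$

Here $Z$ is the inverse of $H$ on $\ker E$, so $0\preceq Z\preceq\mu^{-1}I$. Also $EY=I$. Put

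$$M=AZA^\top,\qquad D=SV^{-1},\qquad G=(M+D)^{-1}.$$

The matrix $M$ is local and positive semidefinite. On the path, $\gamma\Lambda^{-2}I\preceq D\preceq\Lambda^2\gamma^{-1}I$. Block elimination solves $F_y\Delta y=(b_1,b_2,b_3,b_4)$:

$$
\begin{aligned}
\Delta v&=G(AZb_1+AYb_2-b_3+V^{-1}b_4),\\
(\Delta\xi,\Delta\lambda)&=K_0^{-1}(b_1-A^\top\Delta v,\ b_2),\qquad \Delta s=b_3-A\Delta\xi .
\end{aligned} \tag{4}
$$

Thus $F_y$ is invertible, the path is $C^1$ by the implicit function theorem, and $\partial v/\partial\omega=G$.

### A.2 Proof of Lemma 1

The barrier problem is strongly convex and strictly feasible, so (1) has a unique solution with $s,v>0$. Convexity gives (iii). The closed-loop response to a defect sequence is a local matrix $Q$ with $EQ=I$, which gives (ii). Continuity follows from (4) and the implicit function theorem.

For (i), we bound every $y$ with $s,v>0$ and $s_iv_i\le C$ that satisfies the first three equations of (1). Put

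$$h=\xi-\xi^\circ,\qquad \bar h=\max\{1,\max_t\|h_t\|\},\qquad \chi_t=e^{-a|t-t_0|}.$$

Since $Eh=0$, for $a\le1$ we have

$$\|(E(\chi h))_t\|\le Ca\chi_t\|h_t\|. \tag{5}$$

For small $a$, the vector $\chi h-QE(\chi h)\in\ker E$ therefore differs from $\chi h$ by at most $Ca\bar h\chi_t$ at stage $t$. Testing the first equation of (1) with this vector gives

$$
\sum_t\chi_t\big(\nabla J_t^\top h_t+v_t^\top A_th_t\big)\le Ca\bar h\sum_t\chi_t\big(1+\|h_t\|+\|v_t\|_1\big).
$$

Convexity gives $\nabla J_t^\top h_t\ge c\|h_t\|^2-C$ and $v_i(Ah)_i\ge v_i(\sigma_0-s_i)\ge\sigma_0v_i-C$. Choose $a\bar h$ to be a small constant. Then

$$\sum_t\chi_t\big(\|h_t\|^2+\|v_t\|_1\big)\le C\sum_t\chi_t\le C\bar h.$$

Taking $t_0$ where $\|h_t\|$ is largest gives $\bar h\le C$. Taking $t_0$ arbitrary then bounds $v$. Finally, $s=-g-\omega$ and $\lambda=-Q^\top(\nabla J+A^\top v)$ have bounded entries. ∎

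## B Proof of Theorem 1

### B.1 Determinant Estimates

**Lemma B.1.** *Fix $\theta$ and $\gamma$. For every set $B$ of constraints and all $\tau,\eta>0$,*

$$
\mathbb E\det(I+\tau G_{BB})\le e^{\Lambda\tau|B|/\sigma},\qquad \mathbb P\big(|v_i-s_i|\le\eta\ \ \forall i\in B\big)\le(C\eta/\sigma)^{|B|}.
$$

*Proof.* Let $B'\subseteq B$ and freeze $\omega$ outside $B'$. The map $\omega_{B'}\mapsto v_{B'}$ has the positive definite Jacobian $G_{B'B'}$ on a cube, so it is injective. Its image lies in $[0,\Lambda]^{B'}$. Changing variables gives

$$\mathbb E\det G_{B'B'}\le(\Lambda/\sigma)^{|B'|}.$$

The first claim follows from $\det(I+\tau G_{BB})=\sum_{B'\subseteq B}\tau^{|B'|}\det G_{B'B'}$.

Next, $v_i-s_i=v_i-\gamma/v_i$ increases with $v_i$, with derivative $1+D_i$. Hence $\omega_B\mapsto(v-s)_B$ is also injective. By $G_{BB}\succeq((M+D)_{BB})^{-1}$ and Hadamard's inequality, its Jacobian determinant is at least

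$$\prod_{i\in B}\frac{1+D_i}{M_{ii}+D_i}\ge C^{-|B|}.$$

A second change of variables proves the second claim. ∎

The next lemma is deterministic.

**Lemma B.2.** *Let $M\succeq0$ be local, let $D\succeq\beta I$ be diagonal with $0<\beta\le\frac12$, and let $G=(M+D)^{-1}$. Given $i,j$, put $d=|i-j|$. Let $B$ consist of the constraints whose stages lie between those of $i$ and $j$, inclusive. For $0<\tau\le1$,*

$$|G_{ij}|\le\beta^{-2}\det(I+\tau G_{BB})\,e^{-c\sqrt\tau\,d}. \tag{6}$$

*Moreover,*

$$|G_{ij}|\le2\beta^{-1}e^{-c\sqrt\beta\,d}. \tag{7}$$

*Proof.* Let $\phi$ be a $1$-Lipschitz function of the stage, and let $a$ be at most a small constant. The symmetric part of $e^{a\phi}Me^{-a\phi}$ has entries $M_{kl}\cosh(a(\phi_k-\phi_l))$. Since $M\succeq0$, this part is at least $-\operatorname{diag}(\epsilon_k)$, where

$$
\epsilon_k=\sum_l|M_{kl}|\big(\cosh(a(\phi_k-\phi_l))-1\big)\le Ca^2. \tag{8}
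$$

Take $\phi$ to be plus or minus the stage and $a=c\sqrt\beta$. The symmetric part of $e^{a\phi}(M+D)e^{-a\phi}$ is then at least $\beta/2$, so its inverse has norm at most $2/\beta$. This proves (7).

If $d\le C\log(1/\beta)$, then (6) follows from $\|G\|\le1/\beta$ once $c$ is small. Assume that $d$ is larger. Let $\Pi$ be the coordinate projection onto $B$, let $P_B=G^{1/2}\Pi G^{1/2}\succeq0$, and define the polynomial

$$p(\zeta)=\big[G^{1/2}\operatorname{adj}(I+\zeta P_B)\,G^{1/2}\big]_{ij}.$$

Then $p(0)=G_{ij}$. Wherever the inverse exists,

$$p(\zeta)=\det(I+\zeta P_B)\,\big[(M+D+\zeta\Pi)^{-1}\big]_{ij}.$$

Put $\mathcal D=\det(I+\tau P_B)=\det(I+\tau G_{BB})$. Diagonalizing $P_B$ shows that, on the circle $|\zeta|=\tau$, both $|\det(I+\zeta P_B)|$ and $\|\operatorname{adj}(I+\zeta P_B)\|$ are at most $\mathcal D$. Hence $|p|\le\mathcal D/\beta$ on the whole circle.

Now consider the third of the circle on which $\operatorname{Re}\zeta\ge\tau/2$. By symmetry, assume that $i$ is later than $j$. Let $\phi$ be the stage clamped to the middle third of the interval between them, and let $a=c\sqrt\tau$. By (8), $\epsilon_k\le\tau/2$ for every $k$. For $k\notin B$, only terms with $|k-l|\ge d/3$ contribute, so $\epsilon_k\le Ce^{-cd}\le\beta/2$.

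The Hermitian part of $e^{a\phi}(M+D+\zeta\Pi)e^{-a\phi}$ is therefore at least $\beta/2$. Since $\phi_i-\phi_j=d/3$, on this arc we obtain

$$|p(\zeta)|\le2\beta^{-1}\mathcal D\,e^{-ad/3}.$$

The mean value inequality for the subharmonic function $\log|p|$ gives $|p(0)|\le2\beta^{-1}\mathcal De^{-ad/9}$, which implies (6). ∎

Apply (6) with $\beta=\gamma/(2\Lambda^2)$ and use Lemma B.1 with $|B|\le q(d+1)$. Choosing $\sqrt\tau$ to be a small constant times $\sigma$, we get

$$
\mathbb E|G_{ij}|\le\beta^{-2}\exp\Big(\frac{q\Lambda\tau(d+1)}\sigma-c\sqrt\tau\,d\Big)\le C\gamma^{-2}e^{-c\sigma|i-j|}. \tag{9}
$$

### B.2 Completion of the Proof

Let $U=[AZ,\ D^{1/2}]$. Since $UU^\top\preceq C(M+D)$, we have $\|U^\top GU\|\le C$.

Use $S=\sqrt\gamma D^{1/2}$ and $SV=\gamma I$ in (4). The solution of $\mathcal J\eta=b$ is found by first computing

$$(\hat\eta,\eta_3)=U^\top GU\,\big(b_1,\ b_4+V(AYb_2-b_3)\big),$$

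and then

$$
\eta_1=Zb_1+\sqrt\gamma\,Yb_2-\hat\eta,\qquad \eta_2=Y^\top(\sqrt\gamma\,b_1-A^\top V\eta_3)+\gamma Xb_2,\qquad \eta_4=b_4-\eta_3 .
$$

Thus $\mathcal J^{-1}=L_0+L_1U^\top GUL_2$, where $L_0,L_1,L_2$ and $\sqrt\gamma\,U$ are local with deterministic constants. Together with (9), this yields

$$
\|\mathcal J^{-1}\|\le C\ \text{ for every }\omega,\qquad \mathbb E|(\mathcal J^{-1})_{ij}|\le C\gamma^{-3}e^{-c\sigma|i-j|}. \tag{10}
$$

Separating equal or adjacent blocks from the others gives

$$\|\mathcal J^{-1}\|_{[\ell]}\le3\|\mathcal J^{-1}\|+\sum_{|i-j|>\ell}|(\mathcal J^{-1})_{ij}|.$$

At a fixed $(\theta,\gamma)$, Markov's inequality shows that the last sum exceeds $1$ with probability at most $CT^2\gamma_*^{-3}e^{-c\sigma\ell}$.

It remains to cover all $(\theta,\gamma)$. By (10), $\|F_y^{-1}\|\le C/\gamma$. Also $\|F_\theta\|,\|F_\gamma\|\le C\sqrt T$. Hence the path is $C\sqrt T/\gamma_*$-Lipschitz on $\Theta\times[\gamma_*,1]$.

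The nonzero blocks of $\mathcal J$ are $H$, identities, $S/\gamma$, and $\gamma^{-1/2}$ times $E$, $E^\top$, $A$ or $A^\top V$. So $\mathcal J$, and by (10) also $\mathcal J^{-1}$, is $C\sqrt T\gamma_*^{-2}$-Lipschitz in the spectral norm. In $\|\cdot\|_{[\ell]}$ the constant is at most $CT\gamma_*^{-2}$.

It therefore suffices to control a net of mesh $\gamma_*^2/T$, which has at most $(CT/\gamma_*^2)^{r+1}$ points. A union bound and (2) complete the proof. ∎

## C Proof of Theorem 2

### C.1 Proof of Claim (a)

Let $\kappa\ge1$ be the bound in Theorem 1. For each $\gamma$, put

$$\Phi(\eta)=R^{-1}F(y(\gamma)+W\eta;\gamma).$$

Then $\Phi(0)=0$ and $\Phi'(0)=\mathcal J$. Newton's method is the same for $\Phi$ as for $F$.

On the unit ball of $\|\cdot\|_{[\ell]}$, the entries of $\Phi'(\eta)-\Phi'(\eta')$ are at most $C\|\eta-\eta'\|_\infty$. Indeed, $\xi$ moves by $\sqrt\gamma\,\eta_1$, which cancels the factor $\gamma^{-1/2}$ in front of $E$ and $A$. The block $H$ is Lipschitz in $y$, the block $S/\gamma$ does not depend on $\eta$, and $\Phi_4=(\mathbf 1+\eta_3)\circ(\mathbf 1+\eta_4)-\mathbf 1$. All these entries vanish for $|i-j|>1$. Hence $\Phi'$ is $L$-Lipschitz in $\|\cdot\|_{[\ell]}$ with $L\le C$.

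Choose a sufficiently small constant $\rho\le\frac1{10}$, with $9\kappa L\rho\le1$ and $8L\rho^2\le1/(6\Lambda)$. Differentiating (1) gives

$$
\Big\|W^{-1}\frac{dy}{d\log\gamma}\Big\|_{[\ell]}=\|\mathcal J^{-1}(0,0,0,\mathbf 1)\|_{[\ell]}\le\nu:=\kappa\sqrt{q\ell}.
$$

In particular, each diagonal entry of $W$ has logarithmic derivative at most $\nu$ in absolute value. Set $\alpha=\rho/\nu$. During one step these entries change by a factor of at most $e^\rho\le\frac32$.

Suppose that $y_k$ is centered at $\gamma_k$. Its coordinate $\eta$ relative to $y(\gamma_{k+1})$ satisfies $\|\eta\|_{[\ell]}\le\frac32(\rho+\alpha\nu)=3\rho$. On this ball $\|\Phi'^{-1}\|_{[\ell]}\le2\kappa$. The reduced LQR Hessian is positive definite at $\eta=0$ and nonsingular throughout the ball, so it stays positive definite and the sweep is well defined. The Newton iterate $\eta^+$ obeys

$$
\|\eta^+\|_{[\ell]}\le\kappa L\|\eta\|_{[\ell]}^2\le\rho,\qquad \|\Phi(\eta^+)\|_{[\ell]}\le\tfrac L2(4\rho)^2=8L\rho^2. \tag{11}
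$$

Thus $y_{k+1}$ is centered.

Write $\gamma=\gamma_{k+1}$. Slacks on the path are at least $\gamma/\Lambda$, so

$$g(\xi_{k+1})+\omega\le-(1-\rho)\gamma/\Lambda+8L\rho^2\gamma\le-\gamma/(2\Lambda).$$

A full Newton step satisfies affine equations exactly. For nonlinear dynamics, take $Y$ at $y(\gamma)$ and consider the map $w\mapsto w-\mathsf e(\xi_{k+1}+Yw)$ on $\|w\|_\infty\le16L\rho^2\gamma$. Since $EY=I$ at $y(\gamma)$, its Lipschitz constant is at most $C\rho\le\frac12$. By (11), it maps the ball into itself. Its fixed point removes all defects and changes $g$ by at most $C\rho^2\gamma<\gamma/(2\Lambda)$. ∎

### C.2 Proof of Claim (b)

Set $s^\circ=-g(\xi^\circ)-\omega$, $v_i^\circ=1/s_i^\circ$ and $\lambda^\circ=0$. The vector $b=\nabla J(\xi^\circ)+A(\xi^\circ)^\top v^\circ$ has bounded entries.

For $\vartheta\in[0,1]$, replace the cost by $J-\vartheta b^\top\xi$. These are convex systems with uniform constants. The point just defined solves (1) for $\vartheta=\gamma=1$.

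At $\gamma=1$, the matrix $\mathcal J$ is bounded and banded, and its inverse is bounded by (10). So $\mathcal J^{-1}$ is local for every $\omega$. The scaled velocity with respect to $\vartheta$ is $\mathcal J^{-1}(b,0,0,0)$, of block norm $O(\sqrt\ell)$. The argument of C.1 therefore tracks $\vartheta$ from $1$ to $0$ in $O(\sqrt\ell)$ safe steps. ∎

### C.3 Proof of Claim (c)

Put $N=CT/(\sigma\delta)$ and $\gamma_*=c\,\varepsilon N^{-7}$. Apply Theorem 1 to the single $\theta$, with failure probability $\delta/3$. The proof of Lemma B.1 gives $\mathbb E\operatorname{tr}G\le CT/\sigma$. Together with the second claim of that lemma, this shows that, outside a further probability $2\delta/3$,

$$\|G\|\le N\quad\text{and}\quad\max(s_i,v_i)\ge1/N\ \text{ for all }i\qquad\text{at }y(\gamma_*).$$

We have $GV^{-1}=(I-GM)S^{-1}$. Use the left side for columns with $v_i\ge1/N$ and the right side for the others. This gives $\|GV^{-1}\|\le CN^2$, so $\|F_y^{-1}\|\le CN^2$ by (4). Since $F_y$ is $C$-Lipschitz, the bound persists on a Euclidean ball of radius $cN^{-2}$ about $y(\gamma_*)$.

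Inside this ball, $\|dy/d\gamma\|\le CN^{5/2}$. The path therefore stays in the ball for all $\gamma\le\gamma_*$. It converges to a point $y^0$ with

$$F(y^0;0)=0,\qquad\|y^0-y(\gamma_*)\|\le CN^{5/2}\gamma_*.$$

The matrix $F_y(y^0)$ is invertible. A failure of strict complementarity would give it a zero row, and a failure of LICQ would give it a null vector. So both conditions hold. Condition (iii) passes to the limit. Hence $y^0$ gives a strict local minimizer, and the implicit function theorem gives $\partial_\theta y^0=-F_y^{-1}F_\theta$.

Run (3) down to $\gamma_*$, and take $O(\log\log(T/\gamma_*))$ further steps at $\gamma_*$. These are safe by C.1. By the quadratic convergence in (11), the output $\hat y$ satisfies $\|\hat y-y(\gamma_*)\|\le\gamma_*$.

One more sweep, with $r$ right-hand sides, evaluates $-F_y^{-1}F_\theta$ at $\hat y$. Since $\|F_\theta\|\le C\sqrt T$ and $F_\theta$ is $C$-Lipschitz, this expression is $CN^{9/2}$-Lipschitz on the ball. Both errors are thus at most $CN^7\gamma_*\le\varepsilon$. Substituting $\gamma_*$ into (2) gives the sweep count. ∎

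## D Proof of Theorem 3

**Construction.** Take $x_{t+1}=u_t$, $x_0=0$ and cost $\frac12\sum_t(x_t-\bar x_t)^2$. Splitting each term equally between $x_t$ and $u_{t-1}$ makes all stage costs strongly convex. In this section, $\ell$ is the largest even integer with $50^\ell\le T^{1/10}$.

A *gadget of type $j$* occupies $k=\ell+j$ consecutive states, relabeled $x_1,\dots,x_k$. Set

$$\phi_i=1\ \ (i\le\ell),\qquad\phi_{\ell+i}=2^{-i}\ \ (1\le i\le j),\qquad\phi_{k+1}=\phi_k.$$

Define $(Ax)_i=(\phi_{i+1}/\phi_i)x_i+x_{i-1}$, omitting the last term for $i=1$. Put $\bar v_k=0$. For $i<k$, put $\bar v_i=1$ if $k-i$ is odd and $\bar v_i=2$ otherwise. The constraints and the reference are

$$Ax+\omega\le A\mathbf 1+\tfrac\sigma2\mathbf 1,\qquad\bar x=\mathbf 1+A^\top\bar v.$$

Place $\lfloor cT/\log^2T\rfloor$ disjoint gadgets of each type $1\le j\le\log_2T$. The zero trajectory has margin $\frac12$, so the system is convex. The gadgets decouple, and $M=AA^\top$ on each of them.

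**A favorable event.** Given $\gamma$, choose the type with $1000\gamma\ell\le\phi_k^2\le4000\gamma\ell$. On such a gadget, (1) is equivalent to

$$\omega=\tfrac\sigma2\mathbf 1+M(v-\bar v)-\gamma/v.$$

Consider the box given by $|v_i-\bar v_i|\le\sigma/100$ for $i<k$ and $\sqrt\gamma\le v_k\le2\sqrt\gamma$. For large $T$, the displayed map sends this box injectively into $[0,\sigma]^k$. Its Jacobian determinant is at least $\det M=\phi_k^2\ge\gamma$.

Since $j\le\frac12\log_2(1/\gamma)$, the multipliers lie in the box with probability at least

$$\gamma^{3/2}50^{-k}\ge\gamma^550^{-\ell}\ge T^{-3/5}.$$

By independence, this happens in some gadget with probability at least $1-\exp(-T^{1/3})$.

**The step in that gadget.** Write $G_{ik}=(-1)^{k-i}\phi_ih_i$, and set $h_{k+1}=0$ and $m_i=D_i\phi_i^2$. In these coordinates, the quadratic form of $M+D$ is

$$\sum_i\phi_{i+1}^2(h_i-h_{i+1})^2+\sum_im_ih_i^2.$$

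Summing the equations that define the $k$th column of $G$ gives

$$
\phi_{i+1}^2(h_{i+1}-h_i)=\sum_{l\le i}m_lh_l\quad(i<k),\qquad \phi_k^2h_k+\sum_{l\le k}m_lh_l=\phi_k .
$$

Hence $0<h_1\le\dots\le h_k$. We have $\sum_{l<k}m_l\le3\gamma\ell$, $m_k\le\phi_k^2$ and $\gamma\ell^2\to0$. It follows that

$$h_k\ge\frac1{3\phi_k},\qquad h_k-h_1\le3\gamma\ell\,(\ell+2\phi_k^{-2})\,h_k\le\frac{h_k}{100}.$$

In $(Gs)_k=\sum_iG_{ik}\gamma/v_i$, the terms with $i\le\ell$ total at most

$$\frac{\gamma\ell h_k}2\Big(\frac1{1.99}-\frac{0.99}{1.01}\Big)\le-\frac{\gamma\ell h_k}5.$$

The other terms total $O(\gamma\sqrt\ell\,h_k)$. Therefore $(Gs)_k/v_k\le-c\sqrt\ell$.

By (4), the Newton step has $\Delta v=-\alpha Gs$. Hence

$$\frac{\Delta s_k}{s_k}=-\alpha-\frac{\Delta v_k}{v_k}\le-c\,\alpha\sqrt\ell.$$

The new slack is negative once $\alpha\ge C/\sqrt{\log T}$. The constraint is affine, so it is violated. ∎

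## E Proof of Theorem 4

Here $M$ does not depend on $y$. Let $\gamma\le1$ be a power of $\frac12$, and let $y=y(\gamma)$. Let $y'\in\mathcal N$ be any point with $\bar\gamma(y')\in[\gamma,2\gamma]$. Primes mark quantities at $y'$.

By A.2, the entries of $y'$ are bounded. Hence $\beta I\preceq D'\preceq C\gamma^{-1}I$ with $\beta=c\gamma$. Let $\sqrt\tau$ be a small constant times $\sigma$, to be fixed in E.3. In E.1–E.3 we assume $\gamma\le\tau^8$.

### E.1 Comparison of $y'$ with the Path

Put $h=\xi'-\xi$ and $\chi_t=e^{-\sqrt\gamma|t-t_0|}$. Test the equation

$$Hh+E^\top(\lambda'-\lambda)+A^\top(v'-v)=0$$

with $\chi h$. We have $Ah=s-s'$ and $(v_i'-v_i)(s_i-s_i')\ge-C\gamma$. With (5), this gives

$$\sum_t\chi_t\|h_t\|^2\le C\gamma\sum_t\chi_t+C\sqrt\gamma\sum_t\chi_t\|h_t\|.$$

Since $\sum_t\chi_t\le C/\sqrt\gamma$, the left side is $O(\sqrt\gamma)$. So $\|s'-s\|_\infty\le\eta/2$, where $\eta=C\gamma^{1/4}$ with $C\ge1$.

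If $s_i\ge\eta$, then $D_i'=s_i'^2/(s_i'v_i')\ge D_i/(8K)$. If $v_i\ge\eta$, then $D_i=\gamma/v_i^2\le\sqrt\gamma$. Let $\mathcal A=\{i:s_i,v_i<\eta\}$, a set that does not depend on $y'$, and let $\Pi_{\mathcal A}$ be its coordinate projection. Then

$$D'+D\Pi_{\mathcal A}+\sqrt\gamma I\succeq D/(8K). \tag{12}$$

### E.2 Comparison of Determinants

We claim that, for every $B$ consisting of the constraints in an interval of stages,

$$
\log\det(I+\tau G'_{BB})\le C\Big[\log\det(I+\tau G_{BB})+(1+|\mathcal A\cap B|)\log\frac1\gamma\Big], \tag{13}
$$

where $C$ does not depend on $\tau$.

Let $\hat\Pi$ project onto the stages of the interval. The commutator

$$[K_0^{-1},\hat\Pi]=-K_0^{-1}[K_0,\hat\Pi]K_0^{-1}$$

has rank at most $C$, because $K_0$ is banded. Hence $M_{B,B^c}$ has rank at most $C$.

Put $\hat M=(M+D'+D\Pi_{\mathcal A})_{BB}$. By the Schur complement formula, $\hat M-(G'_{BB})^{-1}$ is positive semidefinite, with rank at most $C+|\mathcal A\cap B|$. Also $(G'_{BB})^{-1}\succeq\beta I$. Eigenvalue interlacing gives

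$$\log\det(I+\tau G'_{BB})\le\log\det(I+\tau\hat M^{-1})+(C+|\mathcal A\cap B|)\log(1+1/\beta).$$

By (12), $\hat M+\sqrt\gamma I\succeq(G_{BB})^{-1}/(8K)$. Let $a_k$ and $b_k$ be the ordered eigenvalues of $\hat M$ and $(G_{BB})^{-1}$. There are two cases.

- If $b_k\ge16K\sqrt\gamma$, then $a_k\ge b_k/(16K)$.
- Otherwise $\tau/b_k\ge\gamma^{-1/4}$, because $\gamma\le\tau^8$ and we may take $\tau\le1/(16K)$. Meanwhile $\tau/a_k\le1/\beta\le C/\gamma$.

In both cases $\log(1+\tau/a_k)\le C\log(1+\tau/b_k)$. Summing over $k$ proves (13).

### E.3 One Event for the Whole Neighborhood

The right side of (13) involves only the path. By Lemma B.1 and $\gamma^{1/8}\le\tau$,

$$
\mathbb E\,\gamma^{-|\mathcal A\cap B|/8}\le\sum_{B'\subseteq B}\gamma^{-|B'|/8}\,\mathbb P(B'\subseteq\mathcal A)\le\Big(1+\frac{C\gamma^{1/8}}\sigma\Big)^{|B|}\le e^{C\tau|B|/\sigma}.
$$

Apply Markov's inequality to this variable and to $\det(I+\tau G_{BB})$. Take a union bound over all stage intervals and all dyadic $\gamma\in[\gamma_*/2,\tau^8]$. Write $\mathcal L=\log(T/(\delta\gamma_*))$. With probability at least $1-\delta$, (13) gives

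$$\log\det(I+\tau G'_{BB})\le C\big(\mathcal L+\tau|B|/\sigma\big)$$

for all these $B$ and $\gamma$, and for all $y'$. Now take $\sqrt\tau/\sigma$ small enough. Inequality (6) yields

$$|G'_{ij}|\le e^{C\mathcal L-c\sigma|i-j|}. \tag{14}$$

### E.4 Counting the Steps

Let $P=D'^{1/2}G'D'^{1/2}$. Then $0\preceq P\preceq I$ and $|P_{ij}|\le C\gamma^{-1}|G'_{ij}|$. Define

$$
\ell_\gamma=\begin{cases}C\mathcal L/\sigma,&\gamma\le\tau^8,\\ C\gamma^{-1/2}\log(2/\gamma),&\gamma>\tau^8.\end{cases}
$$

By (14) in the first case and (7) in the second, each row satisfies $\sum_{j:|i-j|>\ell_\gamma}|P_{ij}|\le1$. Each row also has Euclidean norm at most $1$. Therefore $\|P\|_\infty\le C\sqrt{\ell_\gamma}$.

Write $w=s'\circ v'$, $\bar\gamma=\bar\gamma(y')$ and $b_i=(\bar\gamma/2-w_i)/\sqrt{w_i}$. Then $\|b\|_\infty\le C\sqrt{\bar\gamma}$. By (4),

$$D'^{1/2}\Delta v=Pb,\qquad D'^{-1/2}\Delta s=(I-P)b.$$

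So $\|\Delta s\circ\Delta v\|_\infty\le C\ell_\gamma\bar\gamma$.

For $\alpha\le c/\ell_\gamma$, each new product differs from $(1-\alpha)w_i+\alpha\bar\gamma/2$ by at most $\alpha\bar\gamma/8$. The new average thus lies between $(1-\frac58\alpha)\bar\gamma$ and $(1-\frac38\alpha)\bar\gamma$. For $K\ge2$,

$$
\frac{1-\alpha}K+\frac{3\alpha}8\ge\frac{1-3\alpha/8}K,\qquad (1-\alpha)K+\frac{5\alpha}8\le K\Big(1-\frac{5\alpha}8\Big).
$$

The products therefore satisfy the bounds defining $\mathcal N$, and $s,v$ stay positive by continuity. Hence every $\alpha\le c/\ell_\gamma$ is admissible.

The method consequently spends $O(\ell_\gamma)$ steps with $\bar\gamma\in[\gamma,2\gamma]$. The dyadic levels with $\gamma\le\tau^8$ contribute $O(\sigma^{-1}\mathcal L\log(1/\gamma_*))$ steps. The remaining levels have $\gamma>c\sigma^{16}$ and contribute $O(\sigma^{-8}\log(2/\sigma))$. ∎
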